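# A SHORT PROOF OF THE STEIN EFFECT FOR POSTERIOR DISTRIBUTIONS OF A LOCATION PARAMETER

Claude

*Autonomous unpublished manuscript*

Gatsonis (1984) studied the estimation of the posterior density of a location parameter in $R^n$ under $L_2$ loss. He showed, under regularity conditions, that the posterior derived from the uniform prior is admissible for $n\le 2$ and inadmissible for $n\ge 3$. We give short, self-contained proofs under weaker hypotheses. For $n\le2$ we assume that the class of priors contains all translates of one prior whose posteriors are bounded in $L_2$ and whose marginal has a finite $n$th moment. For $n\ge3$ inadmissibility follows from Jensen's inequality and holds for every square integrable sampling density $f$, with subprobability densities allowed as actions, as in the original problem. We also recover Gatsonis's Stein-type improvements, with the same constants, whenever $f$ is continuously differentiable and $|z|f$ and $\nabla f$ are square integrable.

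*AMS subject classifications.* Primary 62C15; secondary 62C10.

*Key words and phrases.* Location parameter, uniform prior, admissibility, Stein phenomenon, random walk.

## 1. Introduction

Suppose that $X$ has density $f(x-\theta)$ on $R^n$ and that the prior of $\theta$ is unknown. Gatsonis (1984) proposed to judge a reported posterior by its mean squared $L_2$ distance from the true one. The best invariant report is $\bar\delta(\theta\mid x)=f(x-\theta)$, and his main result is that, under regularity conditions, $\bar\delta$ is admissible exactly when $n\le2$. He obtained admissibility by verifying the conditions of two general theorems of Brown and Fox (1974a, b). For inadmissibility in a general location family he recentered $\bar\delta$ at a Stein-type estimator, expanded both $f$ and the shift in Taylor series, and estimated the remainders.

The main simplification in this paper is to reweight $\bar\delta$ rather than recenter it. We multiply $f(x-\theta)$ by the square root of a function which is superharmonic for a certain random walk, and we normalize the product *in $L_2$*. The quadratic terms in the risk difference then cancel, and Jensen's inequality gives the sign of the one remaining term. No derivatives or moments of $f$ are involved.

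Section 2 sets up the problem. Section 3 proves admissibility from the Cauchy–Schwarz inequality and an explicit cutoff function. Section 4 proves inadmissibility by reweighting. Since Gatsonis's Theorem 4.2 also asserts that particular recentered procedures dominate $\bar\delta$, Section 4 includes a direct proof of that assertion, in which a change of variables replaces the second order expansions. None of his results is used in the proofs.

Several of the ideas are due to others. Section 3 uses the method of Blyth (1951), and its central estimate is a version of the one by which Eaton (1992) derived admissibility from the recurrence of a symmetric Markov chain; see also Eaton (2001) for location problems. We claim only a direct form of that argument which needs no Markov chain theory. The connection between inadmissibility and transience goes back to Brown (1971), and the Fourier bound in Lemma 4.1 is that of Chung and Fuchs (1951). Superharmonic priors were used by Stein (1981) and, for prediction under Kullback–Leibler loss, by Komaki (2001) and George, Liang and Xu (2006). For that loss, Takanashi and McAlinn (2023, 2026) relate inadmissibility to transience in infinitely divisible location models, and Li and Komaki (2026) use Markov potentials as priors in gamma models. For prediction under $L_2$ loss, Kubokawa, Marchand and Strawderman (2014) improve on the best invariant density in normal models and their scale mixtures by recentering. We are not aware of an earlier use of the $L_2$ normalization, or of an earlier proof of Theorem 4.1 for arbitrary square integrable $f$.

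## 2. Definitions and preliminary results

Throughout, $f$ is a probability density belonging to $L_2(R^n)$; without this, $\bar\delta$ would not be a procedure. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(R^n)$. A prior density $\pi$ has marginal $m_\pi=f*\pi$ and posterior $Q_\pi$, so that

$$m_\pi(x)\,Q_\pi(\theta\mid x)=f(x-\theta)\,\pi(\theta). \tag{2.1}$$

Only priors with square integrable posteriors are considered, and $\Pi$ denotes a nonempty class of them. The action space is

$$\mathscr D=\Big\{q\in L_2(R^n): q\ge0,\ \int q\le1\Big\}.$$

A procedure is a measurable map $x\mapsto\delta(x)=\delta(\cdot\mid x)\in\mathscr D$, and its risk is

$$R(\pi,\delta)=\int\|\delta(x)-Q_\pi(x)\|^2\,m_\pi(x)\,dx .$$

It is admissible if no other procedure has risk at most as large throughout $\Pi$ and smaller for some member of $\Pi$. We say that $\delta$ *improves on* $\bar\delta$ if $R(\pi,\delta)<R(\pi,\bar\delta)$ for every prior with $R(\pi,\bar\delta)<\infty$.

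If such a $\delta$ exists, then $\bar\delta$ is inadmissible for every $\Pi$. Indeed, $\delta$ dominates $\bar\delta$ unless the risk of $\bar\delta$ is infinite throughout $\Pi$, and in that case $Q_\pi$ dominates $\bar\delta$ for any $\pi\in\Pi$.

The set $\mathscr D$ is convex, and it is closed by Fatou's lemma. The nearest point projection $P$ of $L_2$ onto $\mathscr D$ is therefore defined, and it does not increase distances. The next lemma extends the reduction which Gatsonis used for recentered procedures.

**LEMMA 2.1.** *Let $d(\theta\mid x)\ge0$ be jointly measurable, with $\|d(x)\|=\|f\|$ for all $x$ and*

$$S(\theta):=\int f(x-\theta)\,d(\theta\mid x)\,dx>\|f\|^2\quad\text{for all }\theta. \tag{2.2}$$

*Then $\delta(x)=P\,d(x)$ improves on $\bar\delta$.*

**PROOF.** Let $R(\pi,\bar\delta)<\infty$. Since $Q_\pi(x)\in\mathscr D$ and $\|d(x)\|=\|\bar\delta(x)\|$, we have

$$\|\delta-Q_\pi\|^2-\|\bar\delta-Q_\pi\|^2\le\|d-Q_\pi\|^2-\|\bar\delta-Q_\pi\|^2=2\langle\bar\delta-d,Q_\pi\rangle$$

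at each $x$. Integrating against $m_\pi$ and using (2.1) gives

$$R(\pi,\delta)-R(\pi,\bar\delta)\le2\int\big(\|f\|^2-S(\theta)\big)\pi(\theta)\,d\theta<0. \qquad\square$$

## 3. Admissibility

**THEOREM 3.1.** *Let $n=1$ or $2$. Suppose that $\Pi$ contains all translates $\pi_\zeta=\pi(\cdot-\zeta)$ of a prior $\pi$ for which*

$$\sup_x\|Q_\pi(x)\|<\infty\quad\text{and}\quad\int|y|^n\,m_\pi(y)\,dy<\infty. \tag{3.1}$$

*Then $\bar\delta$ is admissible.*

**PROOF.** Write $m=m_\pi$, so that $\pi_\zeta$ has marginal $m(x-\zeta)$. Put $e_\zeta(x)=Q_{\pi_\zeta}(x)-\bar\delta(x)$. By (3.1) there is a constant $K$ with $\|e_\zeta(x)\|\le K$. Suppose that $R(\pi_\zeta,\delta)\le R(\pi_\zeta,\bar\delta)$ for all $\zeta$, and let $u=\delta-\bar\delta$. It suffices to show that $u(x)=0$ for almost all $x$, since the two procedures then have the same risk for every prior.

The difference of the losses is $\|u(x)\|^2-2s_x(\zeta)$, where $s_x(\zeta)=\langle u(x),e_\zeta(x)\rangle$. This difference is at least $-K^2$. Let $E_x$ denote expectation when $\zeta$ has density $m(x-\zeta)$. Multiply the risk inequality by $g(\zeta)^2$, where $g$ is continuous with compact support, and integrate over $\zeta$. Fubini's theorem gives

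$$\int\Big(w(x)\|u(x)\|^2-2E_x[g^2s_x]\Big)dx\le0,\qquad w(x)=E_x g^2. \tag{3.2}$$

Integrating (2.1), with $\pi_\zeta$ in place of $\pi$, over $\zeta$ shows that $E_xQ_{\pi_\zeta}(\theta\mid x)=f(x-\theta)$. Hence $E_xs_x=0$. Let $\bar g=E_xg$ and $V(x)=E_x(g(\zeta)-g(x))^2$. Then $E_x(g-\bar g)^2\le V$ and $E_x(g+\bar g)^2\le4w$. By the Cauchy–Schwarz inequality,

$$2E_x[g^2s_x]=2E_x[(g-\bar g)(g+\bar g)s_x]\le4K\|u\|\sqrt{wV}\le\tfrac12w\|u\|^2+8K^2V .$$

Substitution in (3.2) yields

$$\int w(x)\|u(x)\|^2dx\le16K^2\int\|g-g(\cdot-y)\|^2\,m(y)\,dy. \tag{3.3}$$

Now take $g(x)=(1-\log^+|x|/\log N)^+$ and let $N\to\infty$. Then $0\le g\le 1$ and $g\to1$ pointwise, so $w\to1$ pointwise. Since $n\le2$,

$$\|g-g(\cdot-y)\|^2\le|y|^2\int|\nabla g|^2=|y|^2\,O(1/\log N).$$

For $n=2$ this and (3.1) show that the right side of (3.3) tends to zero. For $n=1$ the same follows by dominated convergence, because $\|g-g(\cdot-y)\|^2\le\int|g-g(\cdot-y)|\le2|y|$. Fatou's lemma now gives $\int\|u(x)\|^2dx=0$. $\square$

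**REMARKS.** (i) In Section 3.II, Gatsonis assumes that the posterior densities are bounded by a constant $c$, which gives $\|Q_\pi(x)\|^2\le c$. He also assumes that the marginal has a moment of order $1$ if $n=1$, and of order $2+\varepsilon$ if $n=2$. His hypotheses therefore imply (3.1).

(ii) If $X\sim N(\theta,A)$ and $\pi$ is normal, then the marginal is normal and the posterior is normal with a covariance matrix free of $x$. Thus (3.1) holds, and his Theorem 3.1 is included as well.

## 4. Inadmissibility

**(I) An arbitrary location family.** Let $Y$ and $Y'$ be independent with density $p=f^2/\|f\|^2$, and let $k$ be the density of $W=Y-Y'$. The dimension enters only through the following classical fact.

**LEMMA 4.1.** *If $n\ge3$, there is a bounded measurable $h>0$ such that $k*h<h$ everywhere.*

**PROOF.** Let $\phi$ be the standard normal density and put $h=\phi+k*\phi+k*k*\phi+\cdots$. Then $h=\phi+k*h$, so it is enough to bound $h$.

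The characteristic function of $W$ is $\hat k=|\hat p|^2\ge0$. Choose $r$ so that $|W|\le r$ with positive probability. For $|t|\le1/r$,

$$1-\hat k(t)=E[1-\cos(t\cdot W)]\ge\tfrac14E[(t\cdot W)^2;\,|W|\le r].$$

The quadratic form on the right is positive definite because $W$ has a density. For the same reason the continuous function $\hat k$ is less than $1$ for $t\neq0$ and vanishes at infinity. So $1-\hat k(t)\ge\eta\min(|t|^2,1)$ for some $\eta>0$. Fourier inversion, applied term by term, gives

$$\sup h\le(2\pi)^{-n}\int\frac{e^{-|t|^2/2}}{1-\hat k(t)}\,dt,$$

which is finite for $n\ge3$. $\square$

**THEOREM 4.1.** *Let $n\ge3$ and let $f$ be any square integrable density. Then $\bar\delta$ is inadmissible for every $\Pi$. In fact, if $h$ is as in Lemma 4.1 and*

$$d(\theta\mid x)=f(x-\theta)\left(\frac{h(\theta)}{(p*h)(x)}\right)^{1/2},$$

*then $P\,d(x)$ improves on $\bar\delta$.*

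**PROOF.** The denominator is chosen so that $\|d(x)\|=\|f\|$. Also

$$E(p*h)(\theta+Y)=Eh(\theta+Y-Y')=(k*h)(\theta).$$

By Jensen's inequality for the convex function $t^{-1/2}$,

$$S(\theta)=\|f\|^2\,E\left(\frac{h(\theta)}{(p*h)(\theta+Y)}\right)^{1/2}\ge\|f\|^2\left(\frac{h(\theta)}{(k*h)(\theta)}\right)^{1/2}>\|f\|^2 .$$

Lemma 2.1 completes the proof. $\square$

**REMARK.** Theorem 4.1 contains Gatsonis's Theorem 4.1, on the normal case, and the inadmissibility conclusion of his Theorem 4.2. When $X\sim N(\theta,A)$, $k$ is the $N(0,A)$ density and one may take $h(\theta)=(1+\theta^TA^{-1}\theta)^{-(n-2)/2}$. This function is strictly superharmonic in the variable $A^{-1/2}\theta$, so $k*h<h$ by the mean value inequality.

**(II) Stein-type procedures.** The action $P\,d(x)$ may have total mass less than one, as the definition of $\mathscr D$ permits. For smooth $f$, the recentered procedures of Gatsonis give improvements which are probability densities. Assume that

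$$f\in C^1(R^n)\quad\text{and}\quad\int\big(|z|^2f(z)^2+|\nabla f(z)|^2\big)\,dz<\infty. \tag{4.1}$$

Put $c=\frac12\|f\|^2$ and $M=\frac12\int\nabla f\,\nabla f^T$. The matrix $M$ is positive definite, since a density cannot be constant along all lines of a given direction.

**THEOREM 4.2.** *Let $n\ge3$, assume (4.1), and fix $0<a<c(n-2)$. For all sufficiently large $b$, the procedure*

$$\delta(\theta\mid x)=f(x+\gamma(x)-\theta),\qquad\gamma(x)=-\frac{ax}{b+x^TMx},$$

*improves on $\bar\delta$.*

**PROOF.** Write $|x|_M=(x^TMx)^{1/2}$ and $\rho(x)=(b+|x|_M^2)^{1/2}$. Then $|\rho(x)-\rho(y)|\le|x-y|_M$ and $|\gamma|_M\le a/\rho$. Given $\theta$, put

$$D=\rho(\theta)^2,\qquad T_tz=z+t\gamma(z+\theta)\quad(0\le t\le1),\qquad F=f\circ T_1 .$$

Since $\delta(x)\in\mathscr D$ and $\|\delta(x)\|=\|f\|$, Lemma 2.1 reduces the theorem to showing that $\int f(f-F)<0$ for all $\theta$.

We have $\sup|\gamma|=O(b^{-1/2})$ and $\sup\|\gamma'\|=O(b^{-1})$. For large $b$, therefore, each $T_t$ is a diffeomorphism of $R^n$ which moves points by at most $1$ and has Jacobian at least $\frac12$. The matrix $\gamma'(x)=-a\rho^{-2}I+2a\rho^{-4}xx^TM$ has $n-1$ eigenvalues equal to $-a\rho^{-2}$, and the remaining one is at most $a\rho^{-2}$. So the Jacobian $J$ of $T_1$ satisfies

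$$J(z)\le\big(1-a\rho(z+\theta)^{-2}\big)^{n-2}<1. \tag{4.2}$$

Because $\int f^2=\int F^2J$, we have the exact identity

$$2\int f(f-F)=\int(f-F)^2-\int(1-J)F^2. \tag{4.3}$$

Fix $r\ge2$, and let $b\to\infty$. Uniformly in $\theta$ and in $|z|\le r$, we have $\rho(z+\theta)^2/D\to1$, and hence $\sqrt D\,\gamma(z+\theta)=-av+o(1)$, where $v=\theta/\sqrt D$ and $|v|_M\le1$. The mean value theorem and (4.2) give, with the same uniformity,

$$D(f-F)^2=a^2(v\cdot\nabla f)^2+o(1),\qquad D(1-J)F^2\ge a(n-2)f^2+o(1). \tag{4.4}$$

Note that $\int(v\cdot\nabla f)^2=2|v|_M^2\le2$.

For $|z|>r$ we discard the last term of (4.3), which is negative, and bound the first. Either $D\le4|z|_M^2$, or $\rho(z+\theta)\ge\frac12\sqrt D$ and consequently $\sqrt D\,|\gamma(z+\theta)|_M\le2a$. In both cases

$$D(f-F)^2\le C\Big(|z|^2(f^2+F^2)+\int_0^1|\nabla f(T_tz)|^2dt\Big),$$

where $C$ denotes a constant independent of $\theta$, $b$ and $r$. Using $|z|\le2|T_1z|$ and changing variables by $T_t$, we obtain

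$$D\int_{|z|>r}(f-F)^2\le\tau(r):=C\int_{|z|>r-1}\big(|z|^2f^2+|\nabla f|^2\big). \tag{4.5}$$

It follows from (4.3)–(4.5) that

$$\limsup_{b\to\infty}\ \sup_\theta\ 2D\int f(f-F)\le2a^2-a(n-2)\int_{|z|\le r}f^2+\tau(r).$$

As $r\to\infty$, the right side tends to $2a\,(a-c(n-2))<0$. $\square$

**REMARK.** The hypotheses of Gatsonis's Theorem 4.2 imply (4.1), so that theorem is recovered in full. They include the following, in which $Z$ has density $f$: the Hessian $H$ of $f$ is continuous, $E\|H(Z)\|<\infty$, and $E|Z|^3G(Z)<\infty$, where $G(z)=\sup_{|w|<L|z|}|\nabla f(z+w)|$ for some $L>0$.

Since $\int f=1$, the ball with center $z$ and radius $L|z|$ contains a point at which $f\le C|z|^{-n}$. Thus $f(z)\le L|z|G(z)+C|z|^{-n}$. For $|z|\ge1$ this gives $|z|^2f^2\le L|z|^3Gf+Cf$, which is integrable.

Next let $0\le\chi\le1$ be smooth, compactly supported and equal to $1$ near the origin, and put $\chi_r=\chi(\cdot/r)$. Integration by parts gives

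$$\int\chi_r|\nabla f|^2=\tfrac12\int f^2\Delta\chi_r-\int\chi_r\,f\,\Delta f .$$

The right side stays bounded as $r\to\infty$, so $\int|\nabla f|^2<\infty$.
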